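# A Short Proof of the Lower Bounds for Parameter Estimation in Degree Corrected Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Degree-Corrected Mixed Membership (DCMM) model describes a network by a degree parameter $\theta_i$ and a membership vector $\pi_i$ for each node, together with a matrix $P$ of connectivities between communities. Jiang and Fan (2024) gave minimax lower bounds for estimating $P_{ab}$ and $\theta_i$. We give a short, self-contained proof. The alternative hypothesis comes from one explicit $2\times2$ change of basis, and the spectral conditions are read off from a fixed $K\times K$ limit. We obtain their bound for $P_{ab}$ in full. Their displayed bound for $\theta_i$ is false as printed, and we prove the rate announced in their introduction. The same argument gives tail versions of both bounds.

## 1 Introduction

Many social and biological networks are organized into communities. Besides asking which nodes belong together, one often wants to know how strongly two communities interact, or how active a given node is. The stochastic block model (Holland et al., 1983) is the usual starting point for such questions. It has been extended to overlapping communities (Airoldi et al., 2008) and to unequal degrees (Karrer and Newman, 2011). The DCMM model (Jin et al., 2024) allows both.

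In this model, each node $j\in[n]$ has a degree parameter $\theta_j>0$ and a probability vector $\pi_j\in\mathbb R^K$. The matrix $P\in\mathbb R^{K\times K}$ is symmetric and nonnegative, with unit diagonal. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, and let $\Pi$ have rows $\pi_j^T$. We observe independent edges
$$
X_{jl}\sim\operatorname{Bernoulli}(H_{jl}),\quad 1\le j\le l\le n,\qquad H=\Theta\Pi P\Pi^T\Theta .
$$
Node $j$ is *pure* in community $k$ if $\pi_j=e_k$.

Our aim is a simple proof of the main result of Jiang and Fan (2024), the lower bounds in their Theorems 3.4 and 3.5. The idea is easiest to see for $K=2$. Represent the nodes by vectors in the plane whose inner products are the $H_{jl}$. The two pure directions are then the endpoints of a chord of the unit circle, and the length of the chord determines $P_{12}$. Prescribing the total degree forces the chord through a given point. We turn the chord about that point and leave the mixed nodes where they are. If the point is not the midpoint, then $P_{12}$ and the individual degrees change to first order, while only the edges at two pure nodes change in law. Section 2 lists the assumptions, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

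Most lower bounds for this model concern $\Pi$ (Jin and Ke, 2017; Ke and Wang, 2025). Without degree correction, Noskov and Panov (2023) proved lower bounds for the connectivity matrix, with the worst case at one pure node per community. From Jiang and Fan we take three ideas: moving a pure node while the other latent vectors stay fixed, separating eigenvalues by unequal group sizes, and rescaling a single degree. Changes of basis that preserve edge probabilities appear in the non-identifiability argument of Mao et al. (2021, Theorem 2.2). For tail bounds by the two-point method, see Ma et al. (2024).

Most of Jiang and Fan's proof checks the regularity conditions for their two hypotheses, using Gershgorin discs, matrix perturbation estimates and a sin-theta theorem. Our contributions are i) a null model with $P=I$, for which one limit computation covers every hypothesis, and ii) an explicit alternative, which needs no identifiability theorem and preserves the total degree exactly. The parameter spaces require this last property. The original alternative lacks it, because it raises the degree of every mixed node.

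## 2 Notation and Assumptions

The number of communities $K\ge2$ is fixed, and the other parameters may depend on $n$. We write $a_n\ll b_n$ if $a_n/b_n\to0$, so conditions involving $\ll$ refer to sequences of models. Let $a\wedge b=\min\{a,b\}$, let $\bar\theta=n^{-1}\sum_j\theta_j$, and let $\mathcal C_k$ be the set of pure nodes of community $k$. Let $D_0$ be diagonal with $D_0(j,j)=(e_j+n^{-1}\mathbf 1)^TH\mathbf 1$, and put
$$
L_0=D_0^{-1/2}HD_0^{-1/2},\qquad G=K\,\Pi^T\Theta D_0^{-1}\Theta\Pi,\qquad F=K\|\theta\|^{-2}\,\Pi^T\Theta^2\Pi .
$$
Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing magnitude. The following are Assumptions 1, 2 and 4 of Jiang and Fan. The first and last originate with Ke and Wang.

**Assumption 1.**

- (a) $\|G\|\le c_1$, $\|G^{-1}\|\le c_1$, and $\min_k\sum_j\theta_j\pi_j(k)\ge c_1^{-1}\|\theta\|_1$.
- (b) $\max_{k\ne1}\lambda_k(PG)\le\min\{(1-c_2)\lambda_1(PG),\,c_2^{-1}\sqrt K\}$.
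- (c) The leading right eigenvector $\eta_1$ of $PG$ satisfies $\min_k\eta_1(k)\ge c_3\max_k\eta_1(k)>0$.
- (d) $P$ is invertible, with unit diagonal.
- (e) Every $\mathcal C_k$ is nonempty.

**Assumption 2.**

- (a) $\min_{l\ne k}|\lambda_k(L_0)-\lambda_l(L_0)|\ge c_4|\lambda_k(L_0)|$ for all $k\in[K]$.
- (b) $\lambda_K(L_0)\gg\sqrt{\log n/(n\bar\theta^2)}$.
- (c) $\|F\|\le c_5$ and $\|F^{-1}\|\le c_6$.
- (d) $\sqrt{\log n/n}\ll\theta_j\le c_8$ for all $j$.
- (e) $\|P\|_{\max}\le c_9$.

**Assumption 3.** Every $\mathcal C_k$ contains a node with $\theta_j\ge c_{10}\bar\theta$.

We have corrected two misprints. The source has $c_1$ for $c_1^{-1}$ in 1(a), which no model satisfies. It also has a maximum in 2(a), where separation of the eigenvalues is intended. Using the minimum only strengthens our results.

The constants $c_8>0$, $c_9\ge1$ and $c_{10}\in(0,1]$ are arbitrary. The source leaves $c_1,\dots,c_6$ unspecified. Our proof supplies values depending only on $K$, and less restrictive values only enlarge the parameter spaces.

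## 3 Main Results

### 3.1 Lower Bound for $P$

Given scalars $\sigma=(\lambda_1,\lambda_K,\bar\theta,\tilde\theta)$, let $\mathcal Q_{n,ab}(\sigma)$ consist of the models that satisfy Assumptions 1 and 2 and
$$
\lambda_1(L_0)\ge\lambda_1,\qquad \lambda_K(L_0)\ge\lambda_K,\qquad \sum_j\theta_j=n\bar\theta,\qquad \min_{j\in\mathcal C_a\cup\mathcal C_b}\theta_j\le\tilde\theta .
$$
We take $a\ne b$, since $P_{aa}=1$ is known. We also take
$$
\lambda_1,\lambda_K\in(0,1],\qquad \sqrt{\log n/n}\ll\bar\theta\le c_8,\qquad \tilde\theta\gg\sqrt{\log n/n}.
$$
These restrictions are necessary for the class to be nonempty. The last two follow from Assumption 2(d). The first holds because $L_0$ is similar to $D_0^{-1}H$, a nonnegative matrix with row sums at most one. As in the source, the bound concerns the class with $\sigma$ multiplied by a small constant.

**Theorem 3.1.** *There are constants $c_0=c_0(K,c_8)>0$ and $C=C(K)>0$ such that, for every fixed $c\in(0,c_0]$, every sequence $x\in[1,\log n]$ and all large $n$,*
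$$
\inf_{\hat P}\ \sup_{\mathcal Q_{n,ab}(c\sigma)}\mathbb P\left(|\hat P_{ab}-P_{ab}|\ge C\sqrt{\frac{x}{n\bar\theta(\bar\theta\wedge\tilde\theta)}}\right)\ge\frac{e^{-x}}4 .
$$
*In particular, taking $x=1$,*
$$
\inf_{\hat P}\ \sup_{\mathcal Q_{n,ab}(c\sigma)}\mathbb E|\hat P_{ab}-P_{ab}|\ge\frac{C}{4e}\cdot\frac{\lambda_1}{\sqrt{n\bar\theta\tilde\theta}} .
$$

The second display is Theorem 3.4 of Jiang and Fan. Our two hypotheses have the same pure nodes with the same labels, so the bound does not exploit the ambiguity in labeling communities.

The class bounds $\lambda_K(L_0)$ only from below, and our proof uses well-conditioned models. The following supplement shows that the construction also works for weak signals. Neither theorem depends on it.

**Proposition 3.1.** *If $1\gg\lambda_K\gg\sqrt{\log n/(n\bar\theta(\bar\theta\wedge\tilde\theta))}$, then Theorem 3.1 holds, with adjusted constants, when the supremum is restricted to models with $\lambda_K(L_0)\asymp\lambda_K$.*

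**Remark 1.** Some lower bound on $\lambda_K$ is needed in the proposition. For $K=2$,
$$
|1-P_{12}|\le|\det P|=\frac{4|\lambda_1(L_0)\lambda_2(L_0)|}{\det G}\le4c_1^2|\lambda_2(L_0)|,
$$
so the estimator $\hat P_{12}=1$ has error $O(\lambda_K)$ on the restricted class.

### 3.2 Lower Bound for $\Theta$

Let $\sqrt{\log n/n}\ll\bar\theta,\theta_*\le c_8$. Let $\mathcal R_{n,i}(\bar\theta,\theta_*)$ consist of the models that satisfy Assumptions 1–3, $\sum_j\theta_j=n\bar\theta$, and $\theta_*\le\theta_i\le2\theta_*$.

**Theorem 3.2.** *There are constants $c_0=c_0(K,c_8)>0$ and $C=C(K)>0$ such that, for every fixed $c\in(0,c_0]$, every sequence $x\in[1,\log n]$ and all large $n$,*
$$
\inf_{\hat\theta_i}\ \sup_{\mathcal R_{n,i}(c\bar\theta,c\theta_*)}\mathbb P\left(|\hat\theta_i-\theta_i|\ge C\sqrt{\frac xn}\left(\sqrt{\frac{\theta_*}{\bar\theta}}+\frac{\theta_*}{\bar\theta}\right)\right)\ge\frac{e^{-x}}4 .
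$$

With $x=1$, the expected error is at least of order $n^{-1/2}(\sqrt{\theta_*/\bar\theta}+\theta_*/\bar\theta)$, the rate announced in Jiang and Fan's introduction. With $x=\log n$, any guarantee holding with probability $1-o(n^{-1})$ must carry an extra factor $\sqrt{\log n}$. This is the order of the upper bound stated in their Theorem 3.3 for well-conditioned models.

**Remark 2.** Theorem 3.5 of Jiang and Fan is false as printed, for two reasons.

First, its class fixes $\theta_i$ exactly, so a constant estimator makes no error. We allow a factor of $2$, and the proof works for any fixed factor above $1$.

Second, its display has $\sqrt{\log n/(n\bar\theta^2)}$ in place of our $\sqrt{x/n}$. For $\theta_*=c_8$ and $\bar\theta=n^{-1/3}$, the printed bound tends to infinity, whereas $\hat\theta_i=0$ errs by at most $c_8$. The extra factor $1/\bar\theta$ must therefore be removed. We obtain the logarithm at probability $1/(4n)$, and do not claim it in expectation.

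## 4 Discussion

Both lower bounds reflect the fact that a community with one pure node can be located only through the edges at that node. The resulting uncertainty passes to $P$ and, through the normalization $P_{kk}=1$, to the degrees of the mixed nodes. This explains why the relative error in $\theta_i$ stops improving once $\theta_i$ exceeds $\bar\theta$. Our limit argument does not track the dependence on $K$. It would be interesting to determine that dependence, and also the rates when pure nodes are plentiful, which Noskov and Panov (2023) studied without degree correction.

## Appendix A. Basic Results

We describe a model by $P$ and the vectors $z_j=\theta_j\pi_j$. Any nonzero nonnegative vectors are allowed, and
$$
\theta_j=\mathbf 1^Tz_j,\qquad H_{jl}=z_j^TPz_l .
$$
Constants in $O(\cdot)$ depend only on $K$. For two models, define
$$
\chi=\sum_{j\le l:\ H_{jl}\ne H'_{jl}}\frac{(H_{jl}-H'_{jl})^2}{H'_{jl}} .
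$$
The first lemma is the standard two-point bound.

**Lemma A.1.** *Suppose that all $H'_{jl}\le1/2$ and $\chi\le x/2$. Let a real parameter take the values $\psi$ and $\psi'$ in the two models. Then every estimator errs by at least $|\psi-\psi'|/2$, with probability at least $e^{-x}/4$, under one of the two models.*

**The null model.** Fix a probability vector $w$ with $w_1>\dots>w_K>0$. For $\epsilon\in[0,1)$ let $u_k=(1-\epsilon)e_k+\epsilon w$, so that $\sum_kw_ku_k=w$. Put
$$
\Gamma=\sum_k\frac{w_k\,u_ku_k^T}{u_k^Tw+\|w\|^2},\qquad \Phi=\sum_kw_k\,u_ku_k^T .
$$
At $\epsilon=0$, both matrices are diagonal with distinct positive diagonal entries. Fix $\epsilon=\epsilon(K)>0$ so small that both still have distinct positive eigenvalues. All entries of the $u_k$, and hence of $\Gamma$, are now positive.

Let $m=c_8\wedge\frac12$. The null model has mean degree $d$, pure nodes of degree $p\le d$, and a distinguished node of degree $q$, where $\sqrt{\log n/n}\ll d,p,q\le m/2$. Split $\{K+1,\dots,n-1\}$ into groups $B_1,\dots,B_K$ with $|B_k|/n\to w_k$, and set
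$$
P=I,\qquad z_k=pe_k\ \ (k\le K),\qquad z_j=d_ku_k\ \ (j\in B_k),\qquad z_n=qu_1 .
$$
Here $d_k$ is defined by $|B_k|d_k+q\,1\{k=1\}=w_k(nd-Kp)$. Since $nd\to\infty$, we have $d_k/d\to1$. Moreover,
$$
\sum_{j>K}z_j=(nd-Kp)\,w, \tag{1}
$$
so the total degree is exactly $nd$.

Call a sequence of models $(z',P')$ *close to the null* if its total degree is $nd$ and
$$
z'_k=z_k\ \ (k\le K),\qquad P'\to I,\qquad \max_j\|z'_j-z_j\|_1/\theta_j\to0 .
$$
The null itself is one such sequence.

**Lemma A.2.** *For large $n$, a model close to the null satisfies Assumptions 1 and 2, has all edge probabilities at most $1/2$, and has $\lambda_1(L_0)\ge\lambda_K(L_0)\ge\gamma$. Here $\gamma>0$ and $c_1,\dots,c_6$ depend only on $K$.*

**Lemma A.3.** *There is $\kappa=\kappa(K)>0$ with the following property. For any positive sequence $t\to0$, some model close to the null satisfies, for large $n$,*
$$
P'_{12}-P_{12}\ge\kappa t,\qquad \theta'_n-\theta_n\ge\kappa qt,\qquad \chi=O(ndp\,t^2)+o(1).
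$$

### A.1 Proofs of Basic Lemmas

#### A.1.1 Proof of Lemma A.1

By $\log y\le y-1$, the Kullback–Leibler divergence of $\operatorname{Bernoulli}(h)$ from $\operatorname{Bernoulli}(h')$ is at most $(h-h')^2/(h'(1-h'))$. Summing over edges gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le2\chi\le x$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that every event $E$ satisfies
$$
\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P')).
$$
Take $E=\{|\hat\psi-\psi|\ge|\psi-\psi'|/2\}$. On $E^c$ we have $|\hat\psi-\psi'|\ge|\psi-\psi'|/2$. ∎

#### A.1.2 Proof of Lemma A.2

We drop the primes. Uniformly in $j$, the degree $\theta_j$ is $1+o(1)$ times one of $d,p,q$, so it is eventually at most $m$. Together with $P\to I$ and $z_k=pe_k$, this gives 1(d), 1(e), 2(d), 2(e) and $H_{jl}\le m^2\le1/2$.

By (1), $s=\sum_jz_j=nd\,(w+o(1))$, which gives the last part of 1(a). Uniformly over $j\in B_k$,
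$$
D_0(j,j)=(z_j+s/n)^TPs=nd^2\big(u_k^Tw+\|w\|^2+o(1)\big).
$$
The other $K+1$ nodes have $\|z_j\|\le1$ and $D_0(j,j)\ge s^TPs/n\asymp nd^2\to\infty$. Also $\|\theta\|^2=(1+o(1))nd^2$. Hence
$$
\frac GK=\sum_j\frac{z_jz_j^T}{D_0(j,j)}\to\Gamma,\qquad \frac FK=\sum_j\frac{z_jz_j^T}{\|\theta\|^2}\to\Phi .
$$
Both limits are positive definite, which gives 2(c) and the rest of 1(a).

With $U=D_0^{-1/2}\Theta\Pi$, the nonzero eigenvalues of $L_0=UPU^T$ are those of $PU^TU=PG/K$, and $PG/K\to\Gamma$. They therefore converge to the $K$ distinct positive eigenvalues of $\Gamma$. This gives 1(b), 2(a) and $\lambda_K(L_0)\ge\gamma:=\lambda_K(\Gamma)/2$. Then 2(b) follows from $nd^2\gg\log n$.

Finally, the top eigenvalue of $\Gamma$ is simple, so the suitably normalized $\eta_1$ converges to its eigenvector. That vector is positive by Perron's theorem, which gives 1(c). ∎

#### A.1.3 Proof of Lemma A.3

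Define two orthogonal vectors and a scalar by
$$
g=\begin{pmatrix}1+tw_2\\ 1-tw_1\end{pmatrix},\qquad h=\frac1{\sqrt{\|g\|^2-1}}\begin{pmatrix}g_2\\ -g_1\end{pmatrix},\qquad \rho=\frac2{\|g\|^2}-1=(w_1-w_2)t+O(t^2).
$$
Then $\rho>0$ for large $n$, $(1+\rho)/2=\|g\|^{-2}$, and $(1-\rho)/2=\|h\|^{-2}$. The matrix $T_0$ with columns $(g+h)/2$ and $(g-h)/2$ satisfies
$$
T_0\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}T_0^T=\frac{1+\rho}2\,gg^T+\frac{1-\rho}2\,hh^T . \tag{2}
$$
The right side is the sum of the projections onto $g$ and $h$, so it equals $I_2$.

Extend $T_0$ and $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ by an identity block to $K\times K$ matrices $T$ and $P'$. The matrix $T$ is smooth in $t$ and equals $I$ at $t=0$. With $v=w_2e_1-w_1e_2$, we thus have
$$
TP'T^T=I,\qquad T\mathbf 1=\mathbf 1+tv,\qquad T=I+O(t).
$$

The alternative has connectivity matrix $P'$ and vectors
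$$
z'_k=z_k\ \ (k\le K),\qquad z'_j=T^Tz_j\ \ (j>K).
$$
For $j>K$, every coordinate of $z_j$ is at least $\epsilon w_K\theta_j$. So each coordinate of $z'_j$, and of $P'z'_j$, is $1+O(t)$ times the corresponding coordinate of $z_j$. In particular $z'_j$ is positive, and
$$
\theta'_j=z_j^TT\mathbf 1=\theta_j+t\,v^Tz_j .
$$
Since $v^Tw=0$, equation (1) shows that the total degree is unchanged. The alternative is therefore close to the null. We also have $P'_{12}-P_{12}=\rho$ and $\theta'_n-\theta_n=(1-\epsilon)w_2\,qt$, which give the first two claims.

To bound $\chi$, we consider the three kinds of pairs.

- If $j,l>K$, then $H'_{jl}=z_j^TTP'T^Tz_l=H_{jl}$.
- If $k\le K<j$, then $H'_{kj}=p\,e_k^TP'z'_j=(1+O(t))H_{kj}$. These $H_{kj}$ sum to at most $ndp$, so they contribute $O(ndp\,t^2)$.
- Among the pure nodes only $H_{12}$ changes, from $0$ to $p^2\rho$. It contributes $p^2\rho=o(1)$. ∎

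## Appendix B. Proofs of Main Theorems and Propositions

Relabel so that $(a,b)=(1,2)$ and $i=n$. Let $c_0=\gamma\wedge\frac m{2c_8}$, which is less than $1$. Below, $\delta>0$ is a small constant depending only on $K$.

### B.1 Proof of Theorem 3.1

Take $d=q=c\bar\theta$, $p=c(\bar\theta\wedge\tilde\theta)$, and $t=\delta\sqrt{x/(ndp)}$. Then $t\to0$, because $ndp\gg\log n$. By Lemma A.2, the null and the alternative of Lemma A.3 both lie in $\mathcal Q_{n,12}(c\sigma)$: their nonzero eigenvalues are at least $\gamma\ge c$, their total degree is $nc\bar\theta$, and node $1$ is pure with degree $p\le c\tilde\theta$.

For small $\delta$ and large $n$, we have $\chi=O(\delta^2x)+o(1)\le x/2$. The two values of $P_{12}$ differ by at least
$$
\kappa t\ge\kappa\delta\sqrt{\frac{x}{n\bar\theta(\bar\theta\wedge\tilde\theta)}} .
$$
Lemma A.1 gives the tail bound. The bound in expectation follows from Markov's inequality and $\lambda_1\le1$. ∎

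### B.2 Proof of Theorem 3.2

Take $d=p=c\bar\theta$, $q=c\theta_*$, and $t=\delta\sqrt{x/(nd(d\wedge q))}\to0$. Since $p=d$, every model close to the null satisfies Assumption 3. By Lemma A.2, such a model lies in $\mathcal R_{n,n}(d,q)$ for large $n$, provided $\theta'_n\ge q$.

If $q\ge d$, use the alternative of Lemma A.3. It has $\chi=O(\delta^2x)+o(1)$ and
$$
\theta'_n-\theta_n\ge\kappa qt=\kappa\delta\sqrt{x/n}\;\theta_*/\bar\theta .
$$

If $q<d$, choose $j\in B_1$ and change only two vectors of the null:
$$
z'_n=(1+t)z_n,\qquad z'_j=(1-tq/d_1)z_j .
$$
The total degree is preserved, so this model is close to the null. The entries in row $n$ of $H$ sum to at most $ndq$ and change by factors $1+O(t)$. The remaining entries in row $j$ sum to $O(nd^2)$ and change by factors $1+O(tq/d)$. Hence $\chi=O(ndq\,t^2+nq^2t^2)=O(\delta^2x)$, while
$$
\theta'_n-\theta_n=qt=\delta\sqrt{x/n}\,\sqrt{\theta_*/\bar\theta}.
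$$

In both cases $\chi\le x/2$ for small $\delta$ and large $n$. In both cases the gap is at least a constant times the larger of the two terms in the theorem. Lemma A.1 completes the proof. ∎

### B.3 Proof of Proposition 3.1

Put $\beta=\lambda_K$ and $J=\mathbf 1\mathbf 1^T$. Keep $d,p,q,t$ and the null vectors from Section B.1, so that $t=o(\beta)$. Replace the null connectivity matrix by $P=(1-\beta)J+\beta I$, and let $S$ be its leading $2\times2$ block.

*The alternative.* With the same $g$ as before, define $\rho$ by
$$
\frac2{1+\rho}=g^TS^{-1}g=\frac{(g_1+g_2)^2}{2(2-\beta)}+\frac{(g_1-g_2)^2}{2\beta}.
$$
The last term is $O(t^2/\beta)=o(t)$, so $\rho-P_{12}=(2+o(1))(w_1-w_2)t$.

The symmetric matrix $S-\frac{1+\rho}2gg^T$ annihilates $S^{-1}g$ and equals $\frac\beta2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)+O(t)$. It can therefore be written as $\frac{1-\rho}2hh^T$ with $h=(1,-1)^T+O(t/\beta)$. Build $T=I+O(t/\beta)$ and $z'$ from $g,h$ as in Section A.1.3. As there, the mixed vectors stay positive and the total degree is preserved.

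Set $P'=T^{-1}PT^{-T}$. By (2), it has unit diagonal and $P'_{12}=\rho$. Since $T^{-1}\mathbf 1=\mathbf 1+O(t)$ and $\beta(T^{-1}-I)=O(t)$, both $P'$ and $P'T^T=T^{-1}P$ equal $P+O(t)$. In particular, the entries of $P'$ lie in $[1/2,1]$. Edge probabilities between mixed nodes are unchanged, and those at pure nodes change by factors $1+O(t)$. Thus $\chi=O(ndp\,t^2)$.

*Regularity.* For either model, with primes dropped, we have $P\to J$ and $\beta P^{-1}\to I-J/K$. The computation in Section A.1.2 now gives $G/K\to\Phi/2$ and $F/K\to\Phi$. Hence
$$
PG/K\to\tfrac12\mathbf 1w^T,\qquad \beta\,(PG/K)^{-1}\to2\Phi^{-1}(I-J/K).
$$
The first limit has the simple leading eigenvalue $1/2$, with eigenvector $\mathbf 1$. At $\epsilon=0$, the eigenvalues of the second limit are $0$ and the roots $\mu$ of $\sum_k(2/w_k-\mu)^{-1}=0$. There is one root between each two consecutive poles, so these $K-1$ eigenvalues are distinct and positive. They remain so if $\epsilon$ is chosen small enough.

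It follows that $\lambda_1(L_0)\to1/2$, and that the ratios $\lambda_k(L_0)/\beta$ for $2\le k\le K$ have distinct positive limits. This gives 1(b), 1(c), 2(a), 2(b) and $\lambda_K(L_0)\asymp\lambda_K$. The remaining conditions follow as in Section A.1.2. After decreasing $c_0$, both models lie in $\mathcal Q_{n,12}(c\sigma)$, and Lemma A.1 applies as in Section B.1. ∎
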